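# A limit to rarity compensation in mean-field sparse autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders are expected to recover features that are both rare and superposed. BeFOND addresses both problems by natural-gradient descent on a mean-field free energy. With frozen posteriors and matched moments, it learns at a rate independent of feature frequency. Here, we show that the free energy itself limits how far this guarantee can go.

We study the Bernoulli–Gaussian model with unit noise, unit KL weight and a prior held fixed during inference. The data have fixed dimension and contain an orthogonal basis of common features, plus one feature of frequency $\rho\to0$ and norm $c$. When $c$ is bounded away from zero and a constant factor below $\sqrt{2\log(1/\rho)}$, learning is governed by the radius $R=\log(1/\rho)/c+c/2$.

With infinite data and at any width, every global minimizer drops the rare feature if atom norms have a fixed cap. Given spare width and a cap of at least $2R$, it learns an atom of norm $(1+o(1))R$ instead, and its additional latents have total frequency $e^{-R^2/2+O(R)}$. When the common features are given, and the additional latents are sparse with norms bounded below, the sharp sample threshold for the free energy to detect the feature is $e^{(1+o(1))R^2/2}$. For fixed $c$ this is superpolynomial in $1/\rho$, although about $\rho^{-2}$ samples determine the feature.

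## 1 Introduction

Sparse autoencoders (SAEs) explain neural activations as sums of a few dictionary atoms. Wider dictionaries reach rarer features, and these must share the activation space with common ones (Templeton et al., 2024). A useful learning rule must therefore cope with rarity and superposition together.

Vafaii et al. (2026) proposed BeFOND, which performs inference and learning by natural-gradient flow on one variational free energy. They prove a guarantee for each problem. For superposition, recurrent inference beats all single-projection encoders when the inference objective is strongly convex. For rarity, Fisher preconditioning contracts all decoder errors at one rate, provided the posteriors are frozen and their second moments match those of the prior. This raises the question of whether rare features remain easy to learn once the posteriors respond to the dictionary.

We show that they need not, in the smallest overcomplete setting. Take $M$ orthogonal common features in $\mathbb R^M$, for which mean-field inference is exact, and add one rare feature. We call this feature *faint* if its norm is a constant factor below $\sqrt{2\log(1/\rho)}$. Most of its activations are then hidden in the noise, but its atom and frequency can still be estimated by pooling samples. The inference guarantee of Vafaii et al. leads to this regime: for overcomplete dictionaries of equal norms, it requires norms below $2$.

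The obstruction is a cost that the factorized posterior attaches to each overlapping latent. This cost is linear in the latent's prior probability. It can be recouped only where the data density exceeds the model by a constant factor, which for a faint feature happens far out in its tail. The learned latent ends up describing that tail.

Our contributions, in the order of the paper:

**(1)** We prove an inequality, uniform in width, that bounds the free energy gained by adding sparse latents to an orthogonal basis (Section 3).

**(2)** With the common features fixed and atom norms bounded above and below, we show that BeFOND's prior flow erases a correctly initialized rare feature. The rate is independent of frequency and dimension (Section 4.1).

**(3)** We describe the global minimizers when all atoms, all priors and the bias are learned from infinite data (Section 4.2). No optimizer that reaches such a minimizer avoids their error.

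**(4)** With the common features fixed, we find the sample size at which the free energy detects the rare feature (Section 4.3). It matches the classical test that looks only at the largest observation.

## 2 Background and Related Work

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian density on $\mathbb R^M$, and $\mathrm{kl}(r,\pi)$ for the KL divergence between Bernoulli distributions. Limits are taken as $\rho\to0$. The statement $X=e^{O(R)}$ bounds $X$ from both sides. Constants $C$ may change between lines. They can depend on the fixed quantities $M,a,\mu,c_0,s_0$ introduced below, but never on $\rho$, the width or the sample size.

**The BeFOND objective.** A model $\theta=(b,\Phi,\pi)$ generates $x=b+\Phi z+\epsilon$, with independent $z_k\sim\mathrm{Bernoulli}(\pi_k)$ and standard Gaussian noise. Its atoms are the columns $\phi_k$ of $\Phi$, and its density is $p_\theta$. A factorized posterior with means $r$ has residual $e=x-b-\Phi r$ and free energy

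$$
\mathcal F(x;r,\theta)=-\log\gamma(e)+\frac12\sum_k|\phi_k|^2r_k(1-r_k)+\sum_k\mathrm{kl}(r_k,\pi_k).\tag{1}
$$

This is the objective of Vafaii et al. with identity covariance and KL weight $\beta=1$. Optimal inference gives the evidence lower bound (ELBO)

$$
\mathcal L_\theta(x)=-\min_r\mathcal F(x;r,\theta)\le\log p_\theta(x)\le0.
$$

A latent with $\phi_k=0$ or $\pi_k\in\{0,1\}$ can be absorbed into the bias, and $z_k$ can be exchanged with $1-z_k$, without changing $\mathcal L_\theta$. We therefore normalize models so that $\phi_k\ne0$ and $0<\pi_k\le1/2$. *Width $K$* means at most $K$ such latents.

**Variational bias and pruning.** It is well known that variational learning prefers parameters at which its bound is tight (Turner and Sahani, 2011). This preference prunes components (MacKay, 2001) and favors orthogonal mixing directions (Ilin and Valpola, 2005). The closest example is due to Stühmer et al. (2020, Appendix B.4). There, mean-field learning removes a dimension of an overcomplete factor analyzer, at no loss in likelihood. We take the qualitative mechanism from these works. In our setting the affected feature is needed to fit the data, and we determine what replaces it and how many samples this takes.

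Other analyses concern different failures. Ghorbani et al. (2019) show that mean-field inference reports spurious structure in topic models. Sheng et al. (2025) study mode collapse for a fixed target, and Dorrell (2026) studies the optima of non-variational dictionary learning. On the positive side, the ELBO consistently selects the number of components of a fixed mixture (Wang and Yang, 2024).

**Sparse mixture detection.** Consider testing $\mathcal N(0,1)$ against $(1-n^{-\sigma})\mathcal N(0,1)+n^{-\sigma}\mathcal N(\sqrt{2t\log n},1)$ from $n$ samples, where $1/2<\sigma<1$. The sample maximum has detection boundary $t=(1-\sqrt{1-\sigma})^2$. For $\sigma>3/4$, no test succeeds below this boundary. For $\sigma<3/4$, the optimal boundary is the smaller value $\sigma-1/2$ (Ingster, 1997; Donoho and Jin, 2004, eq. (1.6) and Theorem 1.3). We find the boundary of the maximum in an objective that uses every sample.

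## 3 Mean-field learning charges for every overlapping latent

**Data.** Fix $a>0$ and $0<\mu<1/2$, and generate

$$
x=az+\zeta\psi+\epsilon\in\mathbb R^M,\qquad z_j\sim\mathrm{Bernoulli}(\mu),\qquad\zeta\sim\mathrm{Bernoulli}(\rho),\tag{2}
$$

with all variables independent. The common atoms are the coordinate vectors scaled by $a$. The rare atom is $\psi=cu$ for an arbitrary unit vector $u$. Let $P$ be the law of $x$ and $P_0$ the law of $az+\epsilon$, with densities $p$ and $p_0$. The model class contains $P$ once $K>M$.

Set $L=\log(1/\rho)$. The feature is *faint* if, for fixed $c_0>0$ and $s_0<1$,

$$
c_0\le c\le\sqrt{2s_0L}.\tag{3}
$$

The curves $e^{-t^2/2}$ and $\rho e^{-(t-c)^2/2}$ cross at the point $R$ and height $\tau$ given by

$$
\boxed{\;R=\frac Lc+\frac c2,\qquad\tau=e^{-R^2/2}.\;}\tag{4}
$$

**Base models and spare latents.** A *base model* has $M$ latents and parameters close to those of $P_0$. We write $f$ for its ELBO. At the true common parameters the posterior factorizes, so $f=\log p_0$. Adding *spare* latents gives a model $\theta$ with *gain* $G=\mathcal L_\theta-f$. Their total prior is $\lambda=\sum_{k>M}\pi_k$.

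**Theorem 3.1 (Linear cost of overlap).** *For every $a_0>0$, there are $\kappa\in(0,1)$ and a neighborhood of the true common parameters with the following property. Take a base model in this neighborhood and any number of spare latents with $|\phi_k|\ge a_0$ and $\lambda\le\kappa/2$. Then every data density $p$ satisfies*

$$
\mathbb E_p\,G\;\le\;-2\kappa\lambda+C\,\mathbb E_p\big[(1+|x|^2)\mathbf 1_S\big],\qquad S=\{x:p(x)>(1+\kappa)e^{f(x)}\}.
$$

Under the exact likelihood, an unnecessary latent with a bounded atom and prior $\pi$ costs only $O(\pi^2)$. A slight excess of data can then justify a small positive $\pi$. Under the free energy, the cost is of order $\pi$, and an excess below the factor $1+\kappa$ never pays for it.

The reason is that the common features should be explained differently when a spare latent is on than when it is off. A factorized posterior must use one explanation for both cases. Appendix A turns this into a pointwise bound.

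## 4 Theoretical analyses of rare-feature learning

### 4.1 Dynamics: the prior flow erases a correct feature

BeFOND updates each prior by $\dot\pi=\eta_0(\mathbb E_Pr-\pi)$, where $\eta_0>0$ is a learning rate. With exact inference, the true parameters would be a fixed point.

**Proposition 4.1 (Frequency-independent decay).** *Fix $a$, $\mu$ and $0<c_0\le U<\infty$. There are $\rho_0,\kappa_1>0$, independent of $M$, such that the following holds for $c\le U$ and $\rho\le\rho_0$. Hold the common features and bias at their true values. Add one latent with $\pi(0)\le\rho_0$, whose atom follows any path with $c_0\le|\phi(t)|\le U$. If inference returns a stationary point of (1), then*

$$
\pi(t)\le\pi(0)\,e^{-\kappa_1\eta_0t}.
$$

This includes initialization at $(\psi,\rho)$ and any decoder optimizer that respects the norm bounds. When $a,U<2$, it also lies within the convex regime of Vafaii et al., where their inference flow finds the optimal factorized posterior. The proof is in Appendix B.

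### 4.2 Learning: global minimizers fit the tail of a faint feature

One might hope to avoid this decay by adding width, adapting the common atoms or freeing the norms. The next theorem allows all three.

**Theorem 4.2 (What the free energy learns).** *Assume (2) and (3). Let the width $K\ge M$ and the norm cap $U\in[a,\infty]$ depend arbitrarily on $\rho$. For sufficiently small $\rho$, every maximizer of $\mathbb E_P\mathcal L_\theta$ over models of width $K$ with $|\phi_k|\le U$ has these properties.*

*(a) After relabeling, the bias and the first $M$ latents are within $O(\rho^{1/18})$ of the true common parameters. Call the remaining latents spare.*

*(b) For each fixed $U_0$, no spare atom has norm at most $U_0$ once $\rho$ is small enough in terms of $U_0$. In particular, under a fixed cap there are exactly $M$ latents.*

*(c) If $K>M$ and $U\ge2R$, then*

$$
\sum_{k>M}\pi_k=\tau e^{O(R)}\qquad\text{and}\qquad\sum_{k>M:\ |\phi_k-Ru|\le C\sqrt R}\pi_k=\tau e^{O(R)}.
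$$

*A maximizer exists whenever $U<\infty$.*

The proof is in Appendix C. At the true width $K=M+1$, part (c) gives one spare latent $(\hat\phi,\hat\pi)$. If $c^2=2sL$ for fixed $0<s<1$, then

$$
\frac{|\hat\phi|}{|\psi|}\to\frac{1+s}{2s},\qquad\hat\pi=\rho^{\frac{(1+s)^2}{4s}+o(1)}.
$$

The atom is too long, and its frequency is too small by a power of $\rho$. Both distortions vanish as $s\uparrow1$. For fixed $c$, the learned norm diverges and $\hat\pi$ is smaller than every power of $\rho$.

In all these cases $|\hat\phi|^2\sim2\log(1/\hat\pi)$, so the learned feature sits at the boundary of faintness wherever the true one lies. Its cosine with $\psi$ is $1-O(1/R)$. A recovery score based on cosines would therefore report success.

Overlap is essential here. If $\psi$ pointed along an extra coordinate, the posterior would factorize and the true parameters would minimize the free energy for every $c$ and $\rho$.

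### 4.3 Sample efficiency: the free energy waits for an outlier

Now hold the common features and bias at their true values. Let $\Theta$ contain all finite sets of spare latents with $|\phi_k|\ge c_0$ and $\lambda\le\kappa/2$, where $\kappa$ comes from Theorem 3.1 with $a_0=c_0$. This class contains the empty set and, for small $\rho$, the true rare feature.

Draw $n$ samples $x_i=x_i^0+\zeta_i\psi$, so that $x_i^0\sim P_0$ is the same sample with the rare feature removed. For $\vartheta\in\Theta$, define the total gains

$$
\Gamma(\vartheta)=\sum_{i=1}^nG_\vartheta(x_i),\qquad\Gamma^0(\vartheta)=\sum_{i=1}^nG_\vartheta(x_i^0).
$$

**Theorem 4.3 (Sharp sample threshold).** *Assume (2) and (3). There is a constant $C$ such that:*

*(a) If $\log n\le R^2/2-CR\log R$, then $|\Gamma-\Gamma^0|\to0$ in probability, uniformly over all $\vartheta$ with $\max\{\Gamma(\vartheta),\Gamma^0(\vartheta)\}\ge-1$. In particular, $\sup\Gamma-\sup\Gamma^0\to0$ in probability.*

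*(b) If $\log n\ge R^2/2+CR$, then $\sup\Gamma^0\le(\log n)^{2M+2}<\sup\Gamma$ with probability tending to one.*

The gains are summed over the data set. Below the threshold, a dictionary optimized on data that never contained the feature is thus within $o(1)$ nats, in total, of optimal on the real data.

**Comparison with other methods.** The rare feature changes the mean by $\rho\psi$ and the covariance by $\rho(1-\rho)\psi\psi^\top$. For fixed $c$, both are estimated with error $O_P(n^{-1/2})$. Hence $n\gg\rho^{-2}$ samples determine $\psi$ and $\rho$ with vanishing relative error.

For $c^2=2sL$ with $s<1/3$, the half-space $\{u^\top x\ge2c\}$ has probability $\rho^{4s+o(1)}$ under $P_0$ and gains $\rho^{1+s+o(1)}$ under $P$. By Chebyshev's inequality, counting the samples in it separates $P$ from $P_0$ at $n=\rho^{-(2-2s)+o(1)}$. This choice of half-space is from Donoho and Jin (2004).

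For $1/3<s<1$, substitute $\sigma=L/\log n$ and $t=s\sigma$ into the lower bound quoted in Section 2. No test improves on the exponent $(1+s)^2/(4s)$. The bound applies because our data arise from that problem by adding independent noise of known law.

| Norm of the rare atom | Samples needed by the free energy | Comparison |
|---|---|---|
| $c$ fixed | $\exp\big((1+o(1))L^2/(2c^2)\big)$ | $n\gg\rho^{-2}$ suffices |
| $c^2=2sL$, $\ 0<s<1/3$ | $\rho^{-(1+s)^2/(4s)+o(1)}$ | $\rho^{-(2-2s)+o(1)}$ suffices |
| $c^2=2sL$, $\ 1/3<s<1$ | $\rho^{-(1+s)^2/(4s)+o(1)}$ | optimal exponent |

In the middle row, the exponents differ by $(1-3s)^2/(4s)$. Theorem 4.3 is proved in Appendix D.

## 5 Conclusion and Discussion

Fisher preconditioning can remove feature frequency from the conditioning of a decoder update. Our example shows that this cannot be strengthened to a recovery guarantee for faint features in superposition. The minimizers of the objective omit such a feature or replace it by its tail, and the sample cost can be superpolynomial. Since the loss comes from factorizing the posterior, the results give a quantitative reason to pursue the pairwise variational families that Vafaii et al. suggest as future work.

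**Limitations.** We analyze unit covariance, $\beta=1$ and fixed-prior inference. The BeFOND implementation uses a rolling reference, which our theorems do not cover, so they do not contradict its reported performance. Theorems 4.2 and 4.3 are asymptotic in fixed dimension, and their constants may be large. Proposition 4.1 and Theorem 4.3 freeze the common features and bias, and impose a norm floor. Without these restrictions, the bias or a very short atom can respond to the mean shift $\rho\psi$. We make no claim about norms above $\sqrt{2L}$.

---

## Appendix A Bounds on the gain

Throughout, optimal posteriors are chosen measurably in $x$. This is possible because they minimize a continuous function over a compact set.

Expanding the square in (1) shows that $\mathcal L_\theta-\log\gamma$ is a maximum of affine functions of $x$, with slopes $b+\Phi r$. It is therefore convex, and $x-e(x)$ is a subgradient, where $e(x)$ is the optimal residual.

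For base models in a small neighborhood of the truth, these slopes have norm at most $B=a\sqrt M+1$. So $A=f-\log\gamma$ is convex and $B$-Lipschitz. Also $\int e^f\le1$ and $f\ge-C(1+|x|^2)$. Using the base residual $e(x)$, define

$$
\begin{aligned}
\ell_y(x)&=\exp\{y^\top x-|y|^2/2+A(x-y)-A(x)\}=e^{f(x-y)-f(x)},\\
\tilde\ell_y(x)&=\exp\{y^\top x-|y|^2/2+2A(x-y/2)-2A(x)\},\\
\underline\ell_y(x)&=\exp\{y^\top e(x)-|y|^2/2\}.
\end{aligned}
$$

Convexity gives $\underline\ell_y\le\tilde\ell_y\le\ell_y$. Set $h_y=0.9\,\ell_y+0.1\,\tilde\ell_y$.

For a configuration $z$ of the spare latents, let $Y(z)=\sum_k\phi_kz_k$ and $w(z)=\prod_k(\pi_k/(1-\pi_k))^{z_k}$. Define

$$
\nu=\sum_{z\ne0}w(z)\,\delta_{Y(z)},\qquad H=G-\sum_k\log(1-\pi_k)\ge G+\lambda,
$$

and abbreviate $\nu(\ell)=\int\ell_y(x)\,\nu(dy)$. For $\lambda\le1/2$, the total mass of $\nu$ is at most $\lambda/(1-\lambda)\le\lambda+2\lambda^2$. Configurations with one active latent contribute at least $\lambda$, so the others contribute at most $2\lambda^2$.

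### A.1 A pointwise upper bound

**Lemma A.1.** *For $\lambda\le1/2$, we have $0\le H\le\nu(h)\le\nu(\ell)$ and $H\le C(1+|x|^2)$.*

*Proof.* Optimizing the base posterior first gives

$$
H=\max_q\Big\{\mathbb E_q\big[Y^\top x-|Y|^2/2+\log(w/q)\big]+A(x-\mathbb E_qY)-A(x)\Big\},
$$

where $q$ ranges over product distributions of the spare latents. The point mass at $0$ shows that $H\ge0$. Since $\mathcal L_\theta\le0$, we also have $H\le\log2-f\le C(1+|x|^2)$.

Let $q$ be optimal and let $t=q(z\ne0)$. We use the log-sum inequality: over a set of $q$-mass $m$, we have $\sum q\log(g/q)\le m\log(\sum g/m)$.

Suppose $t\le1/2$. Then

$$
x-\mathbb E_qY=(1-2t)x+\sum_{z\ne0}2q(z)\big(x-Y(z)/2\big)
$$

is a convex combination. Hence $A(x-\mathbb E_qY)-A(x)\le2\mathbb E_q[A(x-Y/2)-A(x)]$, and

$$
H\le\mathbb E_q\log(w\tilde\ell_Y/q)\le\log(1+\nu(\tilde\ell))\le\nu(h).
$$

Suppose $t>1/2$. Jensen's inequality gives $H\le\mathbb E_q\log(w\ell_Y/q)\le\log(1+\nu(\ell))$. Treating $z=0$ separately in the middle expression also gives $0\le H\le t\log\nu(\ell)+\log2$, so $\nu(\ell)\ge1/4$. For $v\ge1/4$, concavity gives $\log(1+v)\le4v\log(5/4)\le0.9v$. Thus $H\le0.9\,\nu(\ell)\le\nu(h)$. ∎

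### A.2 The cost of overlap

**Lemma A.2.** *Let $J_f(y)=\int e^f\tilde\ell_y\,dx$. For every $a_0>0$, there is $\kappa_0\in(0,1)$, depending only on $a,\mu,a_0$, such that $J_{\log p_0}(y)\le1-\kappa_0$ whenever $|y|\ge a_0$. For base models sufficiently close to the truth, $J_f(y)\le1-\kappa_0/2$ on the same set.*

*Proof.* Substituting $x=v+y$ gives

$$
J_f(y)=\int e^{f(v)}\exp\big\{-[A(v)+A(v+y)-2A(v+y/2)]\big\}\,dv.
$$

The bracket is nonnegative. It is nondecreasing along rays in $y$, because $g(t)-2g(t/2)$ is nondecreasing on $t\ge0$ for convex $g$.

At the truth, $A(x)=\sum_j\alpha(x_j)$, where $\alpha(t)=\log(1-\mu+\mu e^{at-a^2/2})$ and $0<\alpha''\le a^2/4$. The integral factorizes over coordinates. When $|v_j|\le1$, the $j$th bracket is at least $\frac14\min(1,y_j^2)\min_{[-2,2]}\alpha''$. So the $j$th factor is at most $\exp\{-m\min(1,y_j^2)\}$ for some $m=m(a,\mu)>0$. The product is at most $\exp\{-m\min(1,|y|^2)\}$.

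As the base parameters approach the truth, $f\to\log p_0$ locally uniformly, with $e^{f(v)}\le e^{-(|v|-B)_+^2/2}$. Hence $J_f\to J_{\log p_0}$ uniformly on the sphere $|y|=a_0$. Monotonicity along rays covers larger $y$. ∎

*Proof of Theorem 3.1.* Take $\kappa=\kappa_0/80$. Since $\int e^f\ell_y=\int e^f\le1$, we have $\int e^fh_y\le1$ for all $y$. By Lemma A.2, $\int e^fh_y\le1-4\kappa$ when $|y|\ge a_0$. For $\lambda\le\kappa/2$, it follows that

$$
\int e^f\nu(h)\le\lambda+2\lambda^2-4\kappa\lambda\le(1-3\kappa)\lambda.\tag{5}
$$

Lemma A.1 now gives $\mathbb E_p[H\mathbf 1_{S^c}]\le(1+\kappa)(1-3\kappa)\lambda\le(1-2\kappa)\lambda$. Therefore

$$
\mathbb E_pG\le-2\kappa\lambda+\mathbb E_p[H\mathbf 1_S],\tag{6}
$$

and $H\le C(1+|x|^2)$ completes the proof. ∎

### A.3 A latent with positive gain

Assumption (3) implies $\sqrt{2L}\le R\le2L/c_0$ and $R-c\ge\varepsilon_0R$, where $\varepsilon_0=(1-s_0)/(1+s_0)$. Since $\log(p_0/\gamma)$ is $B$-Lipschitz and $cR=L+c^2/2$,

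$$
e^{c(u^\top x-R-B)}\le\frac{\rho\,p_0(x-\psi)}{p_0(x)}\le e^{c(u^\top x-R+B)}.\tag{7}
$$

**Lemma A.3.** *Assume (3), and suppose $e^f/p_0\to1$ uniformly on $|x|\le3R$. For a sufficiently large constant $D$, let*

$$
\phi_*=(R+D)u,\qquad\pi_*=e^{-(R+D+B+1)^2/2}=\tau e^{O(R)}.
$$

*For small $\rho$, this single spare latent has gain $G\ge W-2\pi_*$, where $0\le W\le1/2$ and $\mathbb E_PW\ge4\pi_*$.*

*Proof.* Keep the base posterior at its optimum and optimize only the spare mean. This gives

$$
G\ge\log(1-\pi_*+\pi_*\underline\ell_{\phi_*})\ge-2\pi_*+\log(1+\pi_*\underline\ell_{\phi_*}).
$$

Let $N_*$ be the unit ball around $\phi_*$. On this ball, $|e-\phi_*|\le B+1$ and

$$
\underline\ell_{\phi_*}=\exp\{|e|^2/2-|e-\phi_*|^2/2\}\le1/\pi_*.
$$

We can therefore take $W=\frac12\pi_*\underline\ell_{\phi_*}\mathbf 1_{N_*}$.

The last two terms of (1) are bounded for base models, so $f+|e|^2/2\ge-C$. Hence $e^f\underline\ell_{\phi_*}\ge1/C$ on $N_*$, with $C$ independent of $D$. By (7), $p/e^f\ge\frac12e^{c_0(D-B-1)}$ there. For large $D$, we obtain $\int_{N_*}p\,\underline\ell_{\phi_*}\ge8$. ∎

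## Appendix B Decay under the prior flow

*Proof of Proposition 4.1.* Let $r$ be the spare mean at a stationary point, and let $\bar\pi=\pi/(1-\pi)$. The stationarity equations for the common latents make their reconstruction equal to $\nabla A(x-r\phi)$. The equation for $r$ then reads

$$
\frac r{1-r}=\bar\pi\exp\{\phi^\top x-|\phi|^2/2-\phi^\top\nabla A(x-r\phi)\}.
$$

Because $\nabla^2A\preceq(a^2/4)I$, this implies $r\le\bar\pi\,\underline\ell_\phi e^{\Omega r}$ with $\Omega=a^2U^2/4$. Using $e^{\Omega r}\le e^\Omega$ and $e^{\Omega r}\le1+re^\Omega$ in turn, we get

$$
r\le\bar\pi e^\Omega\ell_\phi,\qquad r\le\bar\pi\tilde\ell_\phi+\bar\pi^2e^{2\Omega}\ell_\phi^2.
$$

Under $P_0$, we have $\ell_y(x)=\mathbb E[e^{y^\top\epsilon-|y|^2/2}\mid x]$, so $\mathbb E_{P_0}\ell_y^2\le e^{|y|^2}$ by Jensen's inequality. Also $p\le p_0(1+\rho\ell_\psi)$. Lemma A.2 with $a_0=c_0$ and the Cauchy–Schwarz inequality give

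$$
\mathbb E_Pr\le\bar\pi\big(1-\kappa_0+\bar\pi e^{2\Omega+U^2}+\rho e^{\Omega+U^2}\big).
$$

This is at most $(1-\kappa_0/2)\pi$ when $\pi,\rho\le\rho_0$, for some $\rho_0$ independent of $M$. So $\pi$ stays below $\rho_0$ and satisfies $\dot\pi\le-\eta_0\kappa_0\pi/2$. ∎

## Appendix C Global minimizers

For finite $U$, allow $\pi\in[0,1]^K$. Then $-\mathcal F$ is jointly upper semicontinuous in $(r,\theta)$, so $\mathcal L_\theta(x)$ is upper semicontinuous in $\theta$. By Fatou's lemma, so is $\mathbb E_P\mathcal L_\theta$. It tends to $-\infty$ as $|b|\to\infty$, and a maximizer therefore exists.

Let $\theta$ be any maximizer. Comparing it with the true common model gives

$$
\mathrm{KL}(P\|P_\theta)+\mathbb E_P[\log p_\theta-\mathcal L_\theta]\le\mathrm{KL}(P\|P_0)\le\rho c^2/2\le\rho L.\tag{8}
$$

The middle bound uses convexity of KL and data processing. By Pinsker's inequality, for small $\rho$,

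$$
\mathrm{TV}(P_\theta,P_0)\le d:=\rho^{1/3}.\tag{9}
$$

### C.1 Minimizers have no short atoms

Consider any sequence of maximizers with $\rho\to0$. By (8), (9) and $p\ge p_0/2$, we have $\mathcal L_\theta\to\log p_0$ in $P_0$-probability.

Finite convex functions that converge on a dense set converge locally uniformly, and their subgradients converge wherever the limit is differentiable (Rockafellar, 1970, Theorems 10.8 and 24.5). Apply this to $\mathcal L_\theta-\log\gamma$ along almost everywhere convergent subsequences. For every $x$, the ELBO and the optimal residual of the full model satisfy

$$
\mathcal L_\theta(x)\to\log p_0(x),\qquad e(x)\to e_0(x):=-\nabla\log p_0(x).
$$

Convexity at $x$ and $-x$, together with $\mathcal L_\theta\le0$, gives $\mathcal L_\theta(x)\ge2\mathcal L_\theta(0)-|x|^2$. Since $\mathcal L_\theta\le-|e|^2/2$, we have $|e|^2\le2|x|^2+C$.

For a function bounded by $Ce^{C|x|}$, the rare component of $P$ contributes $\rho e^{O(c)}=o(1)$ to the expectation. We may therefore pass to the limit under $P$ by dominated convergence under $P_0$. As $e_0=\mathbb E_{P_0}[\epsilon\mid x]$, this yields

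$$
\mathbb E_P[ee^\top]\to I-\mathbb E_{P_0}\mathrm{Cov}(\epsilon\mid x)=\big(1-\mathbb E_{P_0}\alpha''(x_1)\big)I\prec I.\tag{10}
$$

With its optimal posteriors held fixed, $\theta$ minimizes $\mathbb E_P\mathcal F$. Differentiating in $b$, $\pi_k$ and $\phi_k$ gives

$$
\mathbb E_Pe=0,\qquad\mathbb E_Pr_k=\pi_k,\qquad\mathbb E_P[r_ke]=\phi_k\,\mathbb E_P[r_k(1-r_k)],\tag{11}
$$

where the last identity requires $|\phi_k|<U$. Optimality of $r_k$ gives

$$
\operatorname{logit}r_k=\operatorname{logit}\pi_k+g_k,\qquad g_k=\phi_k^\top e+|\phi_k|^2(r_k-1/2).\tag{12}
$$

**Lemma C.1.** *There is a constant $a_0>0$ such that, for small $\rho$, every atom of every maximizer has norm at least $a_0$.*

*Proof.* Otherwise, some sequence of maximizers has atoms $\phi_k=tv$ with $|v|=1$ and $t\to0$. Put $V=\pi_k(1-\pi_k)$. The logarithm of the sigmoid's derivative is $1$-Lipschitz, so (12) gives

$$
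r_k-\pi_k=Vg_k\big(1+O(|g_k|e^{|g_k|})\big),\qquad r_k(1-r_k)=V\big(1+O(|g_k|e^{|g_k|})\big).
$$

By (11), $\mathbb E_P[(r_k-\pi_k)v^\top e]=t\,\mathbb E_P[r_k(1-r_k)]$. Dividing by $tV$ gives $\mathbb E_P(v^\top e)^2=1+O(t)$, which contradicts (10). ∎

### C.2 Minimizers recover the common features

**Lemma C.2.** *Theorem 4.2(a) holds, and the spare latents have total prior $O(\sqrt d)$.*

*Proof.* Let $X=b+\Phi z$ be the model's noiseless signal under its prior. Let $X^0$ be that of $P_0$, which is supported on $\{0,a\}^M$.

The function $\omega(t)=1-\sin(t)/t$ is comparable to $\min(1,t^2)$. It is the Fourier transform of a finite signed measure on $[-1,1]$. On bounded frequency sets, dividing by the Gaussian characteristic function shows that the characteristic functions of $X$ and $X^0$ differ by $O(d)$, by (9). Hence any fixed product $F$ of shifted copies of $\omega$, each applied to a coordinate, satisfies

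$$
|\mathbb EF(X)-\mathbb EF(X^0)|\le Cd.\tag{13}
$$

Taking $F(X)=\omega(X_j)\omega(X_j-a)$ gives

$$
\mathbb E\min\big(1,\operatorname{dist}(X_j,\{0,a\})^2\big)\le Cd.\tag{14}
$$

*At most $M$ latents have substantial priors.* Put $a_1=a_0/\sqrt M$. By Lemma C.1, each latent belongs to some class $I_j=\{k:|\phi_{kj}|\ge a_1\}$. Rank $I_j$ by decreasing prior, and let $m$ be the total prior of the even ranks. The odd ranks have total prior at least $m$, and all ranks after the first have total prior at most $2m$.

Write $X_j=Z_1+Z_2+Z_3$, where $Z_1$ and $Z_2$ are the contributions of the odd and even ranks. Let $Z_1',Z_2'$ be independent copies. Lévy's inequality states that $\Pr(\max_k|\xi_k|\ge t)\le2\Pr(|\sum_k\xi_k|\ge t)$ for independent symmetric $\xi_k$ (Ledoux and Talagrand, 1991, Proposition 2.3). A latent differs from its copy with probability at least $\pi_k$, so

$$
\Pr(Z_i'-Z_i\ge a_1)\ge(1-e^{-m})/4,\qquad i=1,2.
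$$

If both of these independent events occur, the three numbers

$$
Z_1+Z_2+Z_3,\qquad Z_1'+Z_2+Z_3,\qquad Z_1'+Z_2'+Z_3
$$

are $a_1$-separated. One of them is then at least $a_1/2$ from $\{0,a\}$. Each has the law of $X_j$, so (14) gives $(1-e^{-m})^2\le Cd$ and $m=O(\sqrt d)$.

*These latents are the common features.* Keep only the first latent of each class, and call the resulting signal $X'$. The discarded latents have total prior $O(\sqrt d)$. So (13) and (14) hold for $X'$ with $\sqrt d$ in place of $d$.

Set $\delta=d^{1/6}=\rho^{1/18}$. By Markov's inequality, $X'$ is within $\delta$ of $\{0,a\}^M$ with probability $1-O(\delta)$. For a vertex $v$, the function

$$
F_v(X)=\prod_j\frac{\omega(X_j-a+v_j)}{\omega(a)}
$$

is bounded and Lipschitz. It equals one at $v$ and zero at the other vertices. Applying (13) gives

$$
\Pr(|X'-v|\le\delta)=\Pr(X^0=v)+O(\delta).\tag{15}
$$

Every vertex is therefore close to some configuration. So exactly $M$ latents were kept, and rounding $X'$ defines a bijection $\{0,1\}^M\to\{0,a\}^M$. This map is affine. Indeed, its deviation from its affine interpolant at $0$ and the coordinate vectors lies in $a\mathbb Z^M$ and has size $O(\delta)$.

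An affine function on the cube with two nonzero coefficients takes at least three values. After relabeling, coordinate $j$ of the map is thus $az_j$ or $a(1-z_j)$. By (15), the second case would give $\pi_j=1-\mu+O(\delta)>1/2$, contrary to our normalization. The bias, atoms and priors are consequently within $O(\delta)$ of their true values. ∎

### C.3 Spare latents

*Proof of Theorem 4.2(b).* Suppose a sequence of maximizers has spare atoms of norm at most $U_0$. By Lemmas C.1 and C.2, a subsequence has $\phi_k\to\phi$ with $|\phi|\ge a_0$, and $\pi_k\to0$. Equation (12) gives $r_k/\pi_k\le e^{|g_k|}\le Ce^{C|x|}$ and

$$
r_k/\pi_k\to\exp\{\phi^\top e_0-|\phi|^2/2\}
$$

pointwise. This limit is $\underline\ell_\phi$ for the true base model. By (11) and Lemma A.2,

$$
1=\mathbb E_Pr_k/\pi_k\to\mathbb E_{P_0}\underline\ell_\phi\le J_{\log p_0}(\phi)<1,
$$

a contradiction. ∎

*Proof of Theorem 4.2(c).* Use the maximizer's bias and first $M$ latents as the base model. Part (a) and (1) give $|f-\log p_0|\le C\rho^{1/18}(1+|x|)$. Since $R=O(L)$, we have $e^f/p_0\to1$ uniformly on $|x|\le3R$.

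Replacing all spare latents by the one in Lemma A.3 is feasible, so the maximizer has $\mathbb E_PG\ge2\pi_*$. Lemmas C.1 and C.2 allow us to apply (6), which gives

$$
2\pi_*+2\kappa\lambda\le\mathbb E_P[H\mathbf 1_S].\tag{16}
$$

*Upper bound.* By (7) and $c\ge c_0$,

$$
S\subseteq\{u^\top x\ge R-C\}\cup\{|x|>3R\}.
$$

Because $|x|\le|\epsilon|+R+B$, the second set contributes at most $e^{-2R^2+O(R)}$ to (16). Outside it, $H\le CR^2$. The identity $\rho e^{-(R-c)^2/2}=\tau$ and Gaussian tail bounds give $P(u^\top x\ge R-C)\le\tau e^{CR}$. Hence $\lambda\le\tau e^{CR}$.

*Locating the gain.* Let $x_\perp$ be the part of $x$ orthogonal to $u$. It differs from $\epsilon_\perp$ by at most $B$, and $\epsilon_\perp$ is independent of $u^\top x$. For $t\ge B$, the same tail bounds give

$$
\begin{aligned}
P(u^\top x\ge R+t)&\le2\tau e^{-\varepsilon_0R(t-B)},\\
P(u^\top x\ge R-C,\ |x_\perp|\ge t)&\le\tau e^{CR-(t-B)^2/4}.
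\end{aligned}
$$

Let $N=\{|u^\top x-R|\le D_1,\ |x_\perp|\le D_1\sqrt R\}$. For a sufficiently large constant $D_1$, these bounds give $\mathbb E_P[H\mathbf 1_{S\setminus N}]\le\pi_*$. Thus $\mathbb E_P[H\mathbf 1_N]\ge\pi_*$ by (16).

*Lower bound.* On $N$, (7) gives $p\le e^{CR}e^f$. Since $H\le\nu(\ell)$,

$$
\tau e^{-CR}\le\int\nu(dy)\int_Ne^{f(x-y)}\,dx.\tag{17}
$$

The inner integral is at most one. If $|y-Ru|\ge D_2\sqrt R$ with $D_2\ge4D_1$, it is at most $Ce^{-D_2^2R/20}$.

The total mass of $\nu$ is at most $2\lambda\le\tau e^{CR}$. For large $D_2$, these distant $y$ therefore contribute a vanishing fraction of the left side of (17). So do configurations with several active latents, whose mass is at most $2\lambda^2\le\tau^2e^{CR}$.

The remaining mass comes from single latents within $D_2\sqrt R$ of $Ru$, each weighted by at most $2\pi_k$. Their total prior is at least $\tau e^{-CR}$. Together with the upper bound on $\lambda$, this proves both estimates. ∎

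## Appendix D Finite samples

Here $f=\log p_0$. Since $p_0\le1$, we have $h_y\le\ell_y\le1/p_0$ for every $y$.

### D.1 Gain without the rare feature

**Lemma D.1.** *Suppose $T\to\infty$ and $nP_0(|x|>T)\to0$. Then, uniformly over $\Theta$,*

$$
\Gamma^0(\vartheta)\le-\kappa n\lambda+O_P(T^{4M+3}).
$$

*Proof.* Let $Q=T^{3M+1}$ and $\mathcal B=\{|x|\le T:\ np_0(x)\ge Q\}$. With probability tending to one, all samples have norm at most $T$. The expected number in this ball but outside $\mathcal B$ is $O(QT^M)$, and each has $H\le CT^2$. Together they contribute $O_P(T^{4M+3})$ to $\sum_iH(x_i^0)$.

For the other samples, define

$$
m_n(y)=\frac1n\sum_ih_y(x_i^0)\mathbf 1_{\mathcal B}(x_i^0).
$$

On $\mathcal B$ we have $h_y\le n/Q$. Since $\mathbb E_{P_0}h_y\le1$, it follows that $\operatorname{Var}m_n(y)\le1/Q$.

Take a $T^{-2}$-net of $\{|y|\le3T\}$ with $O(T^{3M})$ points. By Chebyshev's inequality and a union bound, $m_n\le\mathbb Em_n+\kappa/2$ on the net with probability $1-O(1/T)$. For $|x|\le T$, moving $y$ to its nearest net point changes $h_y(x)$ by a factor $e^{O(1/T)}$. For $|y|>3T$ and large $T$, we have $h_y(x)\le\exp\{|y|(T+B)-|y|^2/2\}\le\kappa$.

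With probability tending to one, then, $m_n(y)\le\mathbb E_{P_0}h_y+\kappa$ for all $y$. Lemma A.1 and (5) give

$$
\sum_{i:\,x_i^0\in\mathcal B}H(x_i^0)\le n\int m_n\,d\nu\le n\big[(1-3\kappa)\lambda+2\kappa\lambda\big].
$$

Using $G\le H-\lambda$ completes the proof. ∎

### D.2 The sample threshold

*Proof of Theorem 4.3(a).* Set $T=R-D'\log R$, with $c_0D'/2>5M+3$. Since $\rho e^{-(T-c)^2/2}\le e^{-T^2/2}$, both $P(|x|>T)$ and $P_0(|x|>T)$ are at most $e^{-T^2/2+O(T)}$. Take the constant in the theorem to be at least $D'+1$. Then the event $E$ that all $x_i$ and $x_i^0$ have norm at most $T$ has probability tending to one.

The two data sets differ only where $\zeta_i=1$. Because $0\le H\le\nu(\ell)\le2\lambda/p_0$, every $\vartheta$ satisfies

$$
|\Gamma(\vartheta)-\Gamma^0(\vartheta)|\le2n\lambda\,\xi,\qquad\xi=\frac1n\sum_i\zeta_i\Big(\frac1{p_0(x_i)}+\frac1{p_0(x_i^0)}\Big).\tag{18}
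$$

The variable $\xi$ does not depend on $\vartheta$. By (7),

$$
\mathbb E[\xi\mathbf 1_E]\le\int_{|x|\le T}\Big(\frac{\rho\,p_0(x-\psi)}{p_0(x)}+\rho\Big)dx\le CR^M\big(R^{-c_0D'/2}+\rho\big).
$$

As $\rho\le e^{-c_0R/2}$, we conclude that $\xi=o_P(T^{-4M-3})$.

If $\max\{\Gamma(\vartheta),\Gamma^0(\vartheta)\}\ge-1$, Lemma D.1 and (18) give $(\kappa-2\xi)n\lambda\le O_P(T^{4M+3})$. Substituting this into (18) gives $|\Gamma-\Gamma^0|=o_P(1)$, uniformly over all such $\vartheta$. The empty set has gain zero, so both suprema can be restricted to these $\vartheta$. ∎

*Proof of Theorem 4.3(b).* Lemma D.1 with $T=\sqrt{3\log n}$ gives $\sup\Gamma^0=O_P((\log n)^{2M+3/2})$.

The latent of Lemma A.3 belongs to $\Theta$. For a sufficiently large constant in the theorem, $\log(n\pi_*)\ge R$. If $\log n>2R^2$, we also have $\log(n\pi_*)\ge\frac12\log n$. In either case, $n\pi_*\ge\exp\sqrt{(\log n)/2}$.

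Since $0\le W\le1/2$, the variance of $\sum_iW(x_i)$ is at most its mean, and this mean is at least $4n\pi_*$. By Chebyshev's inequality, $\sum_iW(x_i)\ge3n\pi_*$ with probability tending to one. On that event, $\sup\Gamma\ge n\pi_*>(\log n)^{2M+2}$ for small $\rho$. ∎
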